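# The solutions to the matrix equation $G^TJG=J$ over an arbitrary field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a square matrix over a field $F$. Over $\mathbb R$ and $\mathbb C$, the group of invertible solutions to $G^TJG=J$ has the same dimension as the solution space of $X^TJ+JX=0$, which was computed by De Terán and Dopico and by Edelman and Jeong. In characteristic 2 the linear equation can have too many solutions, and the Kronecker structure of $J-\lambda J^T$ no longer determines the dimension of the group.

For every $F$ and every $J$, we determine which solutions of the linear equation are velocities of rational curves of isometries, construct the curves, and compute the dimension of the space of velocities. For infinite $F$ this is the dimension of the Zariski closure of the group.

In characteristic 2, explicit linear equations cut out a smooth group that contains all the solutions over $F$. We count its components and prove that they are unirational, so it is the Zariski closure when $F$ is infinite. For nonsingular $J$ with $J^{-T}J$ unipotent, the case left open by Szechtman, we identify the group of solutions modulo a unipotent normal subgroup as a product of classical groups. These results do not require $F$ to be perfect.

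## 1. Introduction

Let $J\in F^{n\times n}$, with no assumption on its rank or symmetry. The invertible solutions to $G^TJG=J$ are the isometries of the bilinear form $\langle x,y\rangle=x^TJy$. Two linear spaces compete for the role of their tangent space.

**Definition 1.1.** Let $\mathbf G_J\subseteq \mathrm{GL}_n$ be the group scheme defined by $G^TJG=J$, and let $G_J=\mathbf G_J(F)$. Put
$$\operatorname{sol}(J)=\{X\in F^{n\times n}:X^TJ+JX=0\}.$$
A *rational curve of solutions* is a solution $G(\tau)$ over $F(\tau)$ that is regular at $0$ and has $G(0)=I$. The set of velocities $G'(0)$ of such curves is denoted by $\operatorname{vel}(J)$.

Multiplying curves and rescaling $\tau$ shows that $\operatorname{vel}(J)$ is a subspace of $\operatorname{sol}(J)$. Over $\mathbb R$ and $\mathbb C$ the two spaces agree. Edelman and Jeong [6, Theorems 3.3 and 5.3] express their dimension through the Kronecker structure of $J-\lambda J^T$, extending the complex count of De Terán and Dopico [4]. No formula of that kind holds for the group over every field.

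**Example 1.2.** Let $\operatorname{char}F=2$, let $\alpha\in F^\times$, and put
$$\Gamma=\begin{bmatrix}0&1&1\\0&0&1\\1&0&0\end{bmatrix},\qquad J=\Gamma\oplus\alpha\Gamma .$$
For every $\alpha$, the pencil consists of two Jordan blocks of size 3 with eigenvalue 1. By Theorem 2.4 below, $\dim\operatorname{sol}(J)=7$, while the solutions over the algebraic closure $\overline F$ form a variety of dimension 5. If $\alpha$ is not a square, the solutions over $F$ have a Zariski closure of dimension only 4.

The group $G_J$ was analyzed by Szechtman [16] and, in a companion paper, by Đoković [5]. Szechtman works over any field and reduces the problem to the primary parts of the cosquare. He leaves one part unsolved: a unipotent cosquare in characteristic 2, which is Case IIb of Riehm [12].

Over algebraically closed and finite fields, that part is a centralizer in the extension of $\mathrm{GL}_n$ by the inverse transpose. There its dimension, components, reductive quotient and order are known from Spaltenstein [14], Fulman and Guralnick [7], and Lawther, Liebeck and Seitz [11]. We claim no novelty for these invariants over such fields, and we do not use those works. Recent explicit descriptions of related groups, such as [15], concern real and complex matrices.

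Imperfect fields cannot be reached from the algebraic closure by descent alone, since the dimension itself changes in Example 1.2. Moreover, a smooth connected group over an imperfect field need not have a dense set of rational points. We therefore construct solutions directly over $F$, and prove the following.

- Theorem 2.4 determines $\operatorname{vel}(J)$ and its dimension for every field and every $J$. It contains the two dimension counts of [6] cited above.
- Theorem 2.5 gives, over every field of characteristic 2, the classical quotient of $G_J$ that belongs to the eigenvalue 1. In Szechtman's open case the kernel is unipotent.
- Theorem 2.6 counts components in characteristic 2. For infinite $F$ it also gives all polynomial equations satisfied by the solutions.

We start, as [6] does, from the pairs of matrices that intertwine the pencil with itself. The projections used there require division by 2. In their place we show that the involution on these pairs acts freely on a large ideal, and that the quotient by this ideal involves only symmetric bilinear forms. The auxiliary forms $b_m,q_m$ are analogues of invariants in [12, 14] and in Cho's smooth models for ramified hermitian lattices [1]. The solutions in Lemmas 4.1(a) and 5.1 adapt Wall's parametrization of isometries [17].

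Section 2 sets up the notation and states the results. Section 3 counts the solutions of the linear equation, and Section 4 passes to the quadratic equation. Section 5 constructs the classical quotient, Section 6 counts components, and Section 7 treats other involutions.

## 2. Background

### 2.1. Warm up: the Cayley transform

Suppose $\operatorname{char}F\ne2$ and $X\in\operatorname{sol}(J)$. Then $(I\pm\frac\tau2X)^TJ(I\pm\frac\tau2X)$ does not depend on the sign. Hence
$$G(\tau)=(I+\tfrac\tau2X)(I-\tfrac\tau2X)^{-1}\tag{2.1}$$
is a rational curve of solutions with velocity $X$, and $\operatorname{vel}(J)=\operatorname{sol}(J)$. Most of our work is therefore in characteristic 2.

### 2.2. Basics: an algebra with involution

Define
$$E=E_J=\{(X,Y):Y^TJ=JX,\ \ Y^TJ^T=J^TX\}.$$
Up to a transposition, this is the space $\mathcal Z_J$ of [6]. It is an algebra with involution under
$$(X,Y)(X',Y')=(XX',Y'Y),\qquad (X,Y)^\dagger=(Y,X).$$
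The map $X\mapsto(X,-X)$ identifies $\operatorname{sol}(J)$ with $\{a\in E:a^\dagger=-a\}$. The map $G\mapsto(G,G^{-1})$ identifies $G_J$ with $\{g\in E:g^\dagger g=1\}$. Both identifications remain valid over any commutative $F$-algebra.

If $J$ is a direct sum of blocks, the block projections $P_i$ give self-adjoint orthogonal idempotents $e_i=(P_i,P_i)$. The corner $e_iEe_i$ is the algebra of the $i$th block, and $\dagger$ exchanges $e_iEe_j$ with $e_jEe_i$.

Call a vector space with a linear involution *free* if the involution permutes some basis without fixed points. Duals of free spaces are free, and so is a direct sum of two subspaces exchanged by the involution.

A congruence of $J$ conjugates all the objects above. By Gabriel's theorem [8] (see also [9]), which holds over any field, we may therefore assume
$$J=J_0\oplus N,\qquad N=N_{k_1}\oplus\dots\oplus N_{k_l}.\tag{2.2}$$
Here $J_0$ is nonsingular of size $r\geq 0$, and $N_k$ is the upper triangular nilpotent Jordan block of size $k$.

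### 2.3. The nonsingular part and the cosquare

Let $R=F[t,t^{-1}]$ act on $F^r$, with $t$ acting as the cosquare $C=J_0^{-T}J_0$. For $g\in R$ write
$$\bar g(t)=g(t^{-1}),\qquad \theta(g)=t^{-1}\bar g .$$
From $J_0=J_0^TC$ we obtain
$$\langle x,y\rangle=\langle ty,x\rangle,\qquad \langle gx,y\rangle=\langle x,\bar gy\rangle .\tag{2.3}$$
Call a bilinear form on an $R$-module *invariant* if it satisfies the second identity. The map $(X,Y)\mapsto X$ identifies $E_{J_0}$ with $\operatorname{End}_R(F^r)$, and $\dagger$ becomes the adjoint.

**Lemma 2.1.** *Let $F^r=\bigoplus Rv_i$ with $Rv_i\cong R/(f_i)$. The functionals $\ell_{ij}(g)=\langle v_i,gXv_j\rangle$ give a linear isomorphism*
$$E_{J_0}\cong\bigoplus_{i,j}\big(R/(\bar f_i,f_j)\big)^*.$$
*The $(i,j)$ functional of $X^\dagger$ is $\ell_{ji}\circ\theta$.*

*Proof.* The map $X\mapsto\langle\cdot,X\cdot\rangle$ is a bijection onto the invariant forms. Such a form is given by $(gv_i,g'v_j)\mapsto\ell_{ij}(\bar gg')$, and this is well defined exactly when $\ell_{ij}$ vanishes on the ideal $(\bar f_i,f_j)$. Finally, (2.3) gives $\langle v_i,gX^\dagger v_j\rangle=\langle Xv_i,gv_j\rangle=\langle v_j,\theta(g)Xv_i\rangle$. ∎

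Since $C$ is similar to $C^{-1}$, each invariant factor $f$ of $C$ is *self-reciprocal*: $f(0)\neq0$ and $(\bar f)=(f)$. The involution $\theta$ sends $t^j$ to $t^{-1-j}$. Consequently:
$$\text{if } f \text{ is self-reciprocal of degree } 2h, \text{ then } R/(f) \text{ is free, with basis } t^{-h},\dots,t^{h-1}.\tag{2.4}$$

### 2.4. The eigenvalue 1 in characteristic 2

In this subsection $\operatorname{char}F=2$. Put $u=t+1$ and $s=t+t^{-1}$, so that
$$\bar u=t^{-1}u,\qquad s=u\bar u=u+\bar u .$$
Let $V=\ker u^r\subseteq F^r$. By (2.3), $V$ is orthogonal on both sides to its complement $u^rF^r$. Thus we may write $J_0=J_u\oplus J_1$, where $J_u$ is the form on $V$ and the cosquare of $J_1$ has no eigenvalue 1.

**Lemma 2.2.** *Taking the $J_u$ block is a homomorphism $E_J\to E_{J_u}=\operatorname{End}_R(V)$ of algebras with involution.*

*Proof.* Let $S$ be the span of the terms of all finite chains $w_0=0,w_1,w_2,\dots$ with $Jw_i=J^T(w_i+w_{i-1})$. Chains split according to the blocks of $J$, and those of $J_0$ span $V$.

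In a block $N_k$ the condition reads $(w_i)_{a+1}=(w_i+w_{i-1})_{a-1}$, where coordinates out of range are zero. By induction all even coordinates vanish, and the form $N_k$ is zero on such vectors. Hence $S=V\oplus S_0$, where $S_0$ lies in the singular blocks and is the radical of the form on $S$.

If $(X,Y)\in E_J$, then $X$ and $Y$ send chains to chains. Being mutually adjoint, they also preserve $S_0$. Their $J_u$ blocks are the induced maps on $S/S_0\cong V$. ∎

**Definition 2.3.** For $m\ge1$ and $h=\lfloor (m-1)/2\rfloor$, define on $K_m=\ker u^m\subseteq V$ the forms
$$b_m(x,y)=\langle x,u^{m-1}y\rangle,\qquad q_m(x)=\langle u^hx,u^hx\rangle=\langle x,s^hx\rangle .$$

Since $t$ acts trivially on $u^{m-1}K_m$, (2.3) shows that $b_m$ is symmetric. Since $K_m^\perp=u^mV$, its radical is
$$\operatorname{rad}b_m=\{x\in K_m:u^{m-1}x\in u^mV\}=K_{m-1}+uK_{m+1},$$
where $K_0=0$. Put
$$V_m=K_m/\operatorname{rad}b_m,\qquad n_m=\dim V_m.$$
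The space $V_m$ depends functorially on the $R$-module $V$. In any cyclic decomposition of $V$, the generators with annihilator $(u^m)$ give a basis of $V_m$. Thus $n_m$ is the number of Jordan blocks of $C$ with size $m$ and eigenvalue 1.

Lemma 2.2 yields homomorphisms
$$\pi_m:E\to\operatorname{End}(V_m)$$
that carry $\dagger$ to the $b_m$-adjoint. The operator $\pi_m(X,Y)$ depends linearly on $X$ alone, and we also write it as $\pi_m(X)$. We will use the standard fact that the common kernel of all the $\pi_m$ in $\operatorname{End}_R(V)$ is the Jacobson radical, and hence nilpotent.

By (2.3), the polar form of $\langle x,s^hx\rangle$ is $\langle x,s^h\bar uy\rangle$. This leads to two cases.

*Odd $m$.* Here $q_m(x)=b_m(x,x)$ is additive and descends to $V_m$. Its zeros form a subspace $Z_m\subseteq V_m$. Put $z_m=\dim Z_m$, and let $O_m$ be the isometry group of $(V_m,b_m)$.

*Even $m$.* Here the polar form of $q_m$ is $b_m$. For $x\in K_{m-1}$ and $y\in K_{m+1}$,
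$$q_m(x+uy)=q_{m-1}(x)+q_{m+1}(y).\tag{2.5}$$
These values form an additive group $\Lambda_m\subseteq F$, and $q_m$ descends to a map $V_m\to F/\Lambda_m$. Let $O_m$ be the subgroup of $\mathrm{Sp}(V_m,b_m)$ that preserves this map. It is an orthogonal group if $\Lambda_m=0$, and the symplectic group if $\Lambda_m=F$. Over imperfect fields $\Lambda_m$ can lie strictly between these, giving the orthogonal group of a defective quadratic form.

### 2.5. Main results

If $\operatorname{char}F\neq2$, put $\mathbf H_J=\mathbf G_J$. If $\operatorname{char}F=2$, let $\mathbf H_J$ be the subgroup scheme of $\mathbf G_J$ defined by
$$(\pi_m(G)-1)V_m\subseteq Z_m\qquad\text{for all odd }m.\tag{2.6}$$
These are affine linear equations in the entries of $G$.

**Theorem 2.4 (Tangent space and dimension).** *Let $F$ be any field and let $J$ be as in (2.2). Let $f_1,f_2,\dots$ be the monic invariant factors of $C$, with $f_{i+1}\mid f_i$, and put $d_i=\deg f_i$. Then*
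$$\operatorname{vel}(J)=\operatorname{Lie}\mathbf H_J=\{X\in\operatorname{sol}(J):X^TJX+Y^TJ+JY=0\text{ for some }Y\}.$$
*This space has dimension $D=D_N+D_I+D_C-D_2$, with the following terms.*

*(a) From the singular blocks, with both sums over ordered pairs $(i,j)$, including $i=j$:*
$$D_N=\sum_{i,j}\Big\lfloor\frac{\min(k_i,k_j)}2\Big\rfloor+\sum_{k_i\text{ odd},\ k_j\ge k_i}(k_j-k_i+1).$$

*(b) From their interaction with $J_0$:*
$$D_I=r\cdot\#\{i:k_i\text{ odd}\}.$$

*(c) From the cosquare:*
$$D_C=\sum_i\Big((i-1)d_i+\Big\lfloor \frac{d_i}2\Big\rfloor\Big)+\#\{i:d_i\text{ odd},\ f_i(0)=1\}.$$

*(d) A correction, equal to zero if $\operatorname{char}F\ne2$, and otherwise*
$$D_2=\sum_{m\text{ odd}}\left[\binom{n_m+1}2-\binom{z_m+1}2\right].$$

*The group $\mathbf H_J$ is smooth of dimension $D$ and contains every invertible solution over every separable extension of $F$. Its identity component is unirational over $F$. If $F$ is infinite, the Zariski closure of $G_J$ has dimension $D$.*

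**Theorem 2.5 (Classical quotient).** *If $\operatorname{char}F=2$, the maps $\pi_m$ give a surjection*
$$G_J\longrightarrow\prod_{m\geq1} O_m .$$
*If $J$ is nonsingular with unipotent cosquare, the kernel consists of unipotent matrices.*

**Theorem 2.6 (Components and equations).** *Let $\operatorname{char}F=2$ and*
$$M=\{m\ge2\text{ even}:q_{m-1}=0,\ q_m\ne0\}.$$
*The group of geometric components of $\mathbf H_J$ is $(\mathbb Z/2)^{|M|}$. Every component contains an element of $G_J$ and is unirational over $F$.*

*If $F$ is infinite, then $\mathbf H_J$ is the Zariski closure of $G_J$. The ideal of $G_J$ in $F[\mathrm{GL}_n]$ is then generated by the entries of $G^TJG-J$ and the equations (2.6).*

**Corollary 2.7.** *Let $\operatorname{char}F=2$, and let $\delta$ be the sum of $n_m$ over the odd $m$ with $q_m\neq0$. Then $\dim\mathbf G_J=\dim\operatorname{sol}(J)-\delta$, so $\mathbf G_J$ is smooth exactly when $\delta=0$. If $F$ is perfect, the completed local ring of $\mathbf G_J$ at $I$ is*
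$$F[[x_1,\dots,x_D,y_1,\dots,y_\delta]]/(y_1^2,\dots,y_\delta^2).$$

In Example 1.2 we have $d_1=d_2=3$ and $D_C=7$. The form $q_3$ on $V_3$ is $x^2+\alpha y^2$. Thus $D_2=2$ if $\alpha$ is a square, and $D_2=3$ otherwise. In both cases $M=\{2\}$, so there are two components.

## 3. Dimension count for $X^TJ+JX=0$

The following count follows the block-by-block pattern of [4, 6]. We carry it out because we also need to know how $\dagger$ acts.

**Proposition 3.1.** *Over any field, $\dim\operatorname{sol}(J)=D_N+D_I+D_C$, and $E_N$ is free.*

*Proof.* *(a) Singular blocks.* Let $a^+$ and $a^-$ denote the successor and predecessor of an index within its block. Read an entry with a nonexistent index as zero. The equations of $E_N$ are
$$Y_{j^-,i}=X_{i^+,j},\qquad X_{j^-,i}=Y_{i^+,j}.$$
They link the position $(a,b)$ only to $(b^+,a^+)$ and $(b^-,a^-)$, so the positions split into finite paths.

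The entries along a path are forced to vanish unless the row index of its first position begins a block and the row index of its last position ends a block. Call a path with these two properties *live*. On a live path, the entries of $X$ and $Y$ at the first position are arbitrary and determine the rest, and $\dagger$ exchanges them. Thus $E_N$ is free, and $\dim\operatorname{sol}(N)$ is the number of live paths.

Let $a$ begin block $i$, and let $b$ have $h$ successors in block $j$, so $0\le h<k_j$. The path from $(a,b)$ takes $\min(k_i-1,h)$ steps. It is live in exactly two disjoint cases: $h$ is odd and $h\le k_i-1$, or $k_i$ is odd and $h\ge k_i-1$. These give the two sums in $D_N$.

*(b) Interaction of $N_k$ and $J_0$.* Let $x_i^T$ be the rows of the $k\times r$ block of $X$, and let $y_i$ be the columns of the $r\times k$ block. The equations are
$$J_0^Ty_i+x_{i+1}=0,\qquad x_{i-1}+J_0y_i=0\qquad(1\le i\le k),$$
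with $x_0=x_{k+1}=0$. They determine the $y_i$ and leave $x_{i+1}=J_0^TJ_0^{-1}x_{i-1}$. For even $k$ everything vanishes. For odd $k$ the vector $x_1\in F^r$ is arbitrary and determines the rest. This gives $D_I$.

*(c) The nonsingular block.* Apply Lemma 2.1 to the invariant factors. The condition on $X$ is $\ell_{ji}\circ\theta=-\ell_{ij}$. For $i<j$, the functional $\ell_{ij}$ on $R/(f_j)$ is arbitrary and determines $\ell_{ji}$. These pairs contribute $\sum_j(j-1)d_j$.

If $d_i=2h$, then $\ell_{ii}$ contributes $h$ by (2.4). If $d_i=2h+1$, the elements $t^{-h},\dots,t^{h-1}$ span a free subspace $B\subset R/(f_i)$ of codimension one. The relation $t^{-h-1}f_i=0$, together with $f_i(0)=\pm1$, shows that $\theta$ acts on the quotient by $-f_i(0)$. A free module over the group algebra of $\mathbb Z/2$ is injective, so $B$ has a $\theta$-stable complement. Hence $\ell_{ii}$ contributes $h+1$ if $f_i(0)=1$, and $h$ otherwise. ∎

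The next proposition replaces the projections of [6]. In characteristic 2, call $v\in E$ *isotropic* if $\pi_m(v)V_m\subseteq Z_m$ for all odd $m$.

**Proposition 3.2.** *Let $\operatorname{char}F=2$. The homomorphism*
$$\pi=(\pi_m)_{m\text{ odd}}:E\to\prod_{m\text{ odd}}\operatorname{End}(V_m)$$
*is surjective, and its kernel $\mathfrak n$ is free. Consequently:*

*(i) Every self-adjoint element of $\mathfrak n$ is $y+y^\dagger$ for some $y\in\mathfrak n$.*

*(ii) Every self-adjoint element of the product has a self-adjoint lift.*

*(iii) If $v$ is isotropic, then $v^\dagger v=\lambda+\lambda^\dagger$ for some $\lambda\in E$.*

*Proof.* The kernel is the direct sum of $E_N$, the two off-diagonal corners of $J_0\oplus N$, and $\mathfrak n\cap E_{J_0}$. The first summand is free, and the next two are exchanged by $\dagger$. So we may assume $J=J_0$.

Split each invariant factor into a power of $u$ and a cofactor prime to $u$. Both are self-reciprocal. The cofactor has even degree, because a palindromic polynomial of odd degree vanishes at 1 in characteristic 2. Apply Lemma 2.1 to this finer cyclic decomposition. When $v_i$ and $v_j$ both have annihilator $(u^m)$,
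$$b_m(v_i,\pi_m(X)v_j)=\ell_{ij}(u^{m-1}).$$
These numbers can be prescribed independently, so $\pi$ is surjective.

The kernel is defined by their vanishing for odd $m$, and is therefore the direct sum of its $(i,j)$ components. The off-diagonal components are exchanged in pairs. Each diagonal component is $(R/(f))^*$, where $f$ is a cofactor, an even power of $u$, or $u^{m-1}$ in place of an odd power $u^m$. All of these are free by (2.4).

Statement (i) follows from freeness. For (ii), take any lift $a$ and write $a+a^\dagger=y+y^\dagger$ with $y\in\mathfrak n$. Then $a+y$ is a self-adjoint lift.

For (iii), the form $b_m(\pi_m(v)x,\pi_m(v)y)$ is alternating, so it is the sum of a bilinear form and its transpose. By surjectivity, $v^\dagger v\equiv\lambda_0+\lambda_0^\dagger\pmod{\mathfrak n}$ for some $\lambda_0$. Now apply (i) to the difference. ∎

## 4. Dimension count for $G^TJG=J$

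Until the proof of Theorem 2.4, assume $\operatorname{char}F=2$. We regard $\operatorname{vel}(J)$ as a space of self-adjoint elements of $E$.

Suppose that $\mu$ is odd, $v\in K_\mu$ and $q_\mu(v)\neq0$. Then $Rv\cong R/(u^\mu)$. The form on $Rv$ is nondegenerate, because its right kernel is a submodule that does not contain $u^{\mu-1}v$. By (2.3), the left and right orthogonal complements of $Rv$ coincide and form a submodule. Splitting off such summands repeatedly gives a congruence over $F$,
$$J\simeq\Gamma_1\oplus\dots\oplus\Gamma_p\oplus J_u'\oplus J_1\oplus N.\tag{4.1}$$
Here $\Gamma_i$ is cyclic of odd size $\mu_i$. The block $J_u'$ has unipotent cosquare, and its forms $q_m$ vanish for all odd $m$.

Let $e_1,\dots,e_p$ be the idempotents of the $\Gamma_i$, and put $e_0=1-\sum_{i\geq1} e_i$. Then $e_0$ is isotropic, and $e_iEe_i=R/(u^{\mu_i})$ for $i\ge1$.

Three kinds of curves take over the role of (2.1).

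**Lemma 4.1.** *The space $\operatorname{vel}(J)$ contains:*

*(a) $vcv^\dagger$, whenever $v$ is isotropic and $c=c^\dagger$;*

*(b) $y+y^\dagger$, whenever $y\in e_iEe_i$ and $i\ge1$;*

*(c) $y+y^\dagger$, whenever $y\in e_i\mathfrak ne_j$ and $i,j\ge1$ are distinct.*

*Proof.* (a) Write $v^\dagger v=\lambda+\lambda^\dagger$, and put
$$x=\tau c(1+\tau\lambda c)^{-1},\qquad g=1+vxv^\dagger.$$
Then $g^\dagger g=1+v\big(x+x^\dagger+x^\dagger(\lambda+\lambda^\dagger)x\big)v^\dagger$. Multiply the middle factor by $1+\tau c\lambda^\dagger$ on the left and by $1+\tau\lambda c$ on the right. The result is
$$(1+\tau c\lambda^\dagger)\tau c+\tau c(1+\tau\lambda c)+\tau^2c(\lambda+\lambda^\dagger)c=0 .$$
So $g$ is a curve of solutions, and its velocity is $vcv^\dagger$.

(b) The elements $y$ and $y^\dagger$ commute, so we may take $g=(1+\tau y)(1+\tau y^\dagger)^{-1}$.

(c) Work in the algebra of $\Gamma_i\oplus\Gamma_j$, where $R$ acts centrally. Replacing $y$ by $y^\dagger$ if necessary, assume $\mu_i\geq\mu_j$.

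First, every self-adjoint element of $R/(u^{2h+1})$ is a polynomial in $s$. Indeed, write it as $\phi+\psi t$ with $\phi,\psi\in F[s]$. Self-adjointness means $s\psi\equiv0$. This forces $s^h\mid\psi$, and then $\psi t\equiv\psi$.

Now write $y=fy_0$, where $f\in R$ and $y_0$ is an injective generator of $\operatorname{Hom}_R(R/(u^{\mu_j}),R/(u^{\mu_i}))$. We have $y_0y_0^\dagger=\nu_0e_i$ with $\nu_0\in F[s]$. Since $y_0(y_0^\dagger y_0)=\nu_0y_0$, injectivity gives $y_0^\dagger y_0=\nu_0e_j$. Therefore
$$yy^\dagger=\nu e_i,\qquad y^\dagger y=\nu e_j,\qquad \nu=f\bar f\nu_0\in F[s].$$
As $\pi(y)=0$ and $\pi(e_i)\ne0$, the constant term of $\nu$ is zero. Write $\nu=s\nu'$, and put
$$B=\tau(1+\tau^2\nu')^{-1},\qquad A=1+\tau Bu\nu',\qquad g=Ae_i+\bar Ae_j+B(y+y^\dagger).$$
The cross terms of $g^\dagger g$ cancel in pairs. Using $u+\bar u=u\bar u=s$, we find that what remains is $e_i+e_j$ multiplied by
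$$A\bar A+B^2\nu=1+s\nu'B\big(\tau+B(1+\tau^2\nu')\big)=1 .$$
Extend $g$ by the identity on the other blocks. Its velocity is $y+y^\dagger$. ∎

**Proposition 4.2.** *Every isotropic self-adjoint element $a\in E$ lies in $\operatorname{vel}(J)$.*

*Proof.* Choose $v\in E$ such that $\pi_m(v)$ is a projection onto $Z_m$ for every odd $m$. Then $\pi(va)=\pi(a)$, and taking adjoints gives $\pi(vav^\dagger)=\pi(a)$. By Lemma 4.1(a) we may subtract $vav^\dagger$ and assume $a\in\mathfrak n$.

By Proposition 3.2(i) and linearity, it suffices to treat $a=y+y^\dagger$ with $y\in e_i\mathfrak ne_j$. Parts (b) and (c) of Lemma 4.1 cover $i,j\ge1$. Otherwise we may assume $j=0$, and then
$$y+y^\dagger=(e_0+y)(e_0+y)^\dagger+e_0e_0^\dagger+yy^\dagger .$$
The elements $e_0+y$, $e_0$ and $y$ are isotropic, so Lemma 4.1(a) applies to all three terms. ∎

*Proof of Theorem 2.4.* *The tangent space.* If $\operatorname{char}F\ne2$, the three spaces equal $\operatorname{sol}(J)$ by (2.1), and Proposition 3.1 gives the dimension.

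Let $\operatorname{char}F=2$. By (2.6), $\operatorname{Lie}\mathbf H_J$ consists of the isotropic self-adjoint elements. It lies in $\operatorname{vel}(J)$ by Proposition 4.2. Expanding a curve as $I+\tau X+\tau^2Y+\cdots$ shows that $\operatorname{vel}(J)$ lies in the third space of the theorem.

If $X$ lies in the third space, then $G=I+\tau X+\tau^2Y$ is a solution over $F[\tau]/(\tau^3)$. So $\pi_m(G)$ preserves $b_m$. By symmetry, the coefficient of $\tau^2$ in $b_m(\pi_m(G)x,\pi_m(G)x)$ is $b_m(\pi_m(X)x,\pi_m(X)x)$. It must vanish, so $X$ is isotropic. Thus the three spaces agree.

Self-adjoint operators on $V_m$ correspond to symmetric bilinear forms on $V_m$. Those with image in $Z_m$ correspond to forms on $V_m/Z_m^\perp$, a space of dimension $z_m$. By Proposition 3.2(ii), $\operatorname{Lie}\mathbf H_J$ has codimension $D_2$ in $\operatorname{sol}(J)$.

*Separable points.* Only characteristic 2 needs an argument. If $G\in G_J$ and $m$ is odd, additivity gives $q_m(\pi_m(G)x+x)=0$. This is (2.6).

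The values of $q_m$ on a basis of a complement of $Z_m$ are linearly independent over $F^2$. If $F'/F$ is separable, they remain independent over $F'^2$ by Mac Lane's criterion. So the zero set of $q_m$ over $F'$ is $Z_m\otimes F'$, and the same argument gives $\mathbf G_J(F')=\mathbf H_J(F')$. In particular, rational curves of solutions lie in $\mathbf H_J$.

*Smoothness and density.* In any characteristic, choose curves $G_1,\dots,G_D$ whose velocities form a basis of $\operatorname{vel}(J)$. The product
$$(\tau_1,\dots,\tau_D)\mapsto G_1(\tau_1)\cdots G_D(\tau_D)$$
maps a neighborhood of $0$ in affine space to $\mathbf H_J$. Its differential at $0$ is injective, so the closure of its image has dimension $D$. Since $D=\dim\operatorname{Lie}\mathbf H_J$, the group $\mathbf H_J$ is smooth and the map dominates its identity component.

If $F$ is infinite, the $F$-points of the domain are dense. Hence the closure of $G_J$ lies between the identity component and $\mathbf H_J$. ∎

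*Proof of Corollary 2.7.* The number $\delta$ and both dimensions are unchanged by field extension, so assume that $F$ is perfect. For odd $m$, the function $\phi_m=\sqrt{q_m}$ is then linear. Hence $z_m=n_m-1$ whenever $q_m\ne0$, and $D_2=\delta$.

The ideal of $\mathbf H_J$ in $F[\mathbf G_J]$ is generated by the functions $\phi_m(\pi_m(G)x+x)$. Their squares are zero, because $\pi_m(G)$ preserves $b_m$. As $\mathbf H_J$ is smooth, this ideal is the nilradical. This gives $\dim\mathbf G_J=D$.

By the Dieudonné–Cartier theorem [3, Exposé VII$_{\mathrm B}$, §5], the completed local ring at the identity of a group scheme of finite type over a perfect field of characteristic 2 has the form $F[[x,y]]/(y_i^{2^{a_i}})$, with all $a_i\geq1$. The dimensions of the group and its tangent space show that there are $D$ variables $x_i$ and $\delta$ variables $y_i$. The nilradical is generated by elements of square zero, so in characteristic 2 all its elements have square zero. Thus every $a_i=1$. ∎

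## 5. Constructing the classical quotient

In this section and the next, $\operatorname{char}F=2$.

**Lemma 5.1.** *Let $w_1,\dots,w_k\in K_m$, and let $\omega\in \mathrm{GL}_k(F)$ satisfy*
$$\omega_{ij}+\omega_{ji}=b_m(w_i,w_j)\quad\text{for all }i,j.$$
*If $m$ is even, assume also that $\omega_{ii}=q_m(w_i)$. Then some $G\in G_J$ acts trivially on $V_{m'}$ for every $m'\ne m$, and acts on $V_m$ by*
$$x\mapsto x+\sum_{i,j}w_j\,(\omega^{-1})_{ji}\,b_m(w_i,x).\tag{5.1}$$

*Proof.* Let $P=(R/(u^m))^k$, with generators $p_i$. Define $\iota:P\to V$ by $\iota p_i=w_i$. We first construct an invariant form $\lambda$ on $P$ such that
$$\lambda(x,y)+\lambda(ty,x)=\langle\iota x,\iota y\rangle,\qquad \lambda(p_i,u^{m-1}p_j)=\omega_{ij}.\tag{5.2}$$
Put $\ell_{ij}(g)=\lambda(p_i,gp_j)$ and $\gamma_{ij}(g)=\langle w_i,gw_j\rangle$. Then $\gamma_{ij}=\gamma_{ji}\circ\theta$, and (5.2) becomes
$$\ell_{ij}+\ell_{ji}\circ\theta=\gamma_{ij},\qquad\ell_{ij}(u^{m-1})=\omega_{ij}.$$
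Note that $\theta$ fixes $u^{m-1}$ in $R/(u^m)$.

For $i<j$, choose any $\ell_{ij}$ with the prescribed value, and put $\ell_{ji}=\gamma_{ji}+\ell_{ij}\circ\theta$. Its value at $u^{m-1}$ is $\omega_{ji}$ by hypothesis.

For $i=j$ and $m=2h+2$, use the basis (2.4) and set
$$\ell_{ii}(t^a)=\gamma_{ii}(t^a),\qquad \ell_{ii}(t^{-1-a})=0\qquad(0\le a\le h).\tag{5.3}$$
This solves the first equation. Since $s^h+\theta(s^h)\equiv u^{m-1}$, it also gives $\ell_{ii}(u^{m-1})=\gamma_{ii}(s^h)=q_m(w_i)=\omega_{ii}$.

For $i=j$ and $m=2h+1$, the hypothesis gives $\gamma_{ii}(u^{m-1})=0$. The elements $t^{-h},\dots,t^{h-1},u^{m-1}$ form a basis of $R/(u^m)$. Use the rule (5.3) for $0\le a<h$, and put $\ell_{ii}(u^{m-1})=\omega_{ii}$. This completes the construction of $\lambda$.

The right kernel of $\lambda$ is a submodule. It meets the socle $u^{m-1}P$ trivially because $\omega$ is invertible. So $\lambda$ is nondegenerate, and there is an $R$-linear map $\kappa:V\to P$ with
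$$\lambda(p,\kappa x)=\langle\iota p,x\rangle\qquad(p\in P,\ x\in V).$$
Put $G=1+\iota\kappa$ on $V$, and extend it by the identity on the other blocks. By (2.3) and (5.2),
$$\langle Gx,Gy\rangle-\langle x,y\rangle=\lambda(\kappa x,\kappa y)+\lambda(t\kappa y,\kappa x)+\langle\iota\kappa x,\iota\kappa y\rangle=0 .$$

The map $G-1$ factors through $P$, whose cyclic summands all have size $m$. By functoriality it induces zero on $V_{m'}$ for $m'\ne m$.

For $x\in K_m$, write $\kappa x\equiv\sum\xi_jp_j\pmod{uP}$. Then
$$\sum_j\omega_{ij}\xi_j=\lambda(p_i,u^{m-1}\kappa x)=b_m(w_i,x).$$
Since $\iota(uP)\subseteq\operatorname{rad}b_m$, this proves (5.1). ∎

*Proof of Theorem 2.5.* An element of $G_J$ induces an $R$-linear isometry of $V$. It therefore preserves every $b_m$ and $q_m$, and its image lies in $\prod O_m$.

Conversely, let $\gamma\in O_m$. Choose $x_i\in V_m$ such that the vectors $w_i=(\gamma+1)x_i$ form a basis of $\operatorname{im}(\gamma+1)$, and put $\omega_{ij}=b_m(w_i,x_j)$. Because $\ker(\gamma+1)=\operatorname{im}(\gamma+1)^\perp$, the matrix $\omega$ is invertible and $\gamma$ is given by (5.1). Expanding $b_m(\gamma x_i,\gamma x_j)=b_m(x_i,x_j)$ gives $\omega_{ij}+\omega_{ji}=b_m(w_i,w_j)$.

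If $m$ is even, the relation $q_m(x_i+w_i)\equiv q_m(x_i)$ gives $q_m(w_i)\equiv\omega_{ii}\pmod{\Lambda_m}$. Since $\Lambda_m=q_m(\operatorname{rad}b_m)$, each $w_i$ has a lift to $K_m$ for which equality holds. If $m$ is odd, take any lifts. Lemma 5.1 now gives a solution that induces $\gamma$ on $V_m$ and the identity on all other $V_{m'}$. This proves surjectivity.

If $J=J_u$ and $G$ lies in the kernel, then $G-I$ lies in the Jacobson radical of $\operatorname{End}_R(V)$. So $G$ is unipotent. ∎

For even $m$ and $w\in K_m$ with $q_m(w)\neq0$, the construction with $k=1$ and the choice (5.3) gives a solution $\rho_{m,w}$. We call it an *$m$-reflection*. It depends regularly on $w$ in the open set $q_m\ne0$, and $\pi(\rho_{m,w})=1$. If $w$ lies in one block of (4.1), then $\rho_{m,w}$ is the identity on the other blocks. We also note that $\iota$ and $\kappa$ have the same rank.

## 6. Counting the components

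We use the following standard fact about the Dickson invariant [10, §§12 and 23]. Over $\overline F$, the orthogonal group of a nondegenerate quadratic form of positive even dimension has two components, and an element $\gamma$ with $\operatorname{rank}(\gamma-1)=1$ lies outside the identity component.

*Proof of Theorem 2.6.* Fix the decomposition (4.1) over $F$, and then extend scalars to $\overline F$. Put $H=\mathbf H_J(\overline F)$ and $H_1=\{g\in H:\pi(g)=1\}$. A superscript $0$ denotes an identity component.

If $m$ is even and $q_m\ne0$, the $m$-reflections form an irreducible family. They therefore define a single class $\rho_m\in H/H^0$, and this class contains an $F$-point. Put $\rho_0=1$.

*Step 1: $H=H^0H_1$.* By Theorem 2.5 over $\overline F$, the group $\pi(H)$ is the product, over odd $m$, of the groups of isometries $\gamma$ of $b_m$ with $\operatorname{im}(\gamma+1)\subseteq Z_m\otimes\overline F$.

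Write such a $\gamma$ in the form (5.1), with the $w_i$ spanning $\operatorname{im}(\gamma+1)$. For odd $m$, the hypothesis of Lemma 5.1 is unchanged when a scalar matrix is added to $\omega$, as long as the sum is invertible. Replacing $\omega^{-1}$ by $\zeta(\zeta\omega+(1+\zeta)I)^{-1}$ therefore gives an irreducible curve in the same group. It passes through $1$ at $\zeta=0$ and through $\gamma$ at $\zeta=1$. So $\pi(H)$ is connected, and it equals $\pi(H^0)$.

*Step 2: every component of $H$ contains a block diagonal solution.* Here the blocks are the $\Gamma_i$, $J_u'$, $J_1$ and the individual $N_{k_i}$.

Let $U$ be the group of units in $1+\mathfrak n$, and let $U^+$ be its subgroup of block upper triangular elements. Both are open subsets of affine spaces. The map $g\mapsto g^\dagger g-1$ sends $U$ to the self-adjoint part of $\mathfrak n$, and its differential at $1$ is surjective by Proposition 3.2(i). Its zero fiber is $H_1$. Hence the tangent space of $H_1^0$ is the whole self-adjoint part of $\mathfrak n$.

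For $y\in\mathfrak n$ below the block diagonal, we have $y=(y+y^\dagger)+y^\dagger$, with $y^\dagger$ above it. So multiplication $H_1^0\times U^+\to U$ has surjective differential at the identity, and $H_1^0U^+$ contains a dense open subset of $U$.

For any $g\in H_1$, the sets $gH_1^0U^+$ and $H_1^0U^+$ therefore meet. It follows that the component of $g$ meets $H_1\cap U^+$. An element of this intersection is block diagonal, since its adjoint equals its inverse and is again upper triangular. Step 1 now proves the claim.

The isometry group over $\overline F$ of each block is contained in $H$. For $\Gamma_i$ this holds because its isometries are congruent to 1 modulo $u$. For the other blocks it holds because $e_0$ is isotropic over $F$. Thus $H/H^0$ is a quotient of the product of the component groups of the blocks.

*Step 3: the blocks other than the $\Gamma_i$.* For any matrix, the isometries without eigenvalue 1 are exactly the elements
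$$g=1+\lambda^{-1},\qquad \lambda+\lambda^\dagger=1,\quad\lambda\text{ invertible}.$$
They form an irreducible or empty set. So at most one component contains such an isometry.

For $J_1$ and for $N_k$, the underlying space is a sum $W\oplus W'$ of totally isotropic subspaces, with $W$ invariant under all isometries.

- For $J_1$, choose one member of each pair $\{\alpha,\alpha^{-1}\}$ of eigenvalues of the cosquare. Let $W$ be the sum of the chosen generalized eigenspaces, and $W'$ the sum of the others.
- For $N_k$, take the spans of the odd and the even coordinate vectors. The first is invariant because it is the union of the spaces $W_0=0$, $W_{j+1}=\{x:N_kx\in N_k^TW_j\}$.

The map $T_\zeta$ that acts by $\zeta$ on $W$ and by $\zeta^{-1}$ on $W'$ is an isometry. For any isometry $G$, the product $T_\zeta G$ lies in the component of $G$ and has no eigenvalue 1 for general $\zeta$. Hence the groups of $J_1$ and $N_k$ are connected.

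For $J_u'$, (2.5) gives $\Lambda_m=0$ for all even $m$. By Theorem 2.5, its group maps onto a product of symplectic groups and nondegenerate even-dimensional orthogonal groups. The identity component of this product contains an element without eigenvalue 1. Every lift of that element also has no eigenvalue 1, because the Jacobson radical is nilpotent.

Every component of the preimage of the identity component maps onto it, and so contains such a lift. The preimage is therefore connected. It follows that the component group of $J_u'$ is an elementary abelian 2-group generated by reflections.

*Step 4: a block $\Gamma_i$ of size $\mu$.* Its group is $\{g\in \overline F[t]/(u^\mu):g\bar g=1\}$. Let $A$ be the connected subgroup of all quotients $y/\bar y$ with $y$ a unit. Consider an isometry $g=1+\alpha u^j+\cdots$ with $\alpha\ne0$ and $1\le j<\mu$. We use the congruence
$$u^j+\bar u^j\equiv ju^{j+1}\pmod{u^{j+2}}.$$

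If $j$ is even, dividing $g$ by $y/\bar y$ with $y=1+\alpha u^{j-1}$ increases $j$. If $j$ is odd, then $j+1<\mu$. The coefficient of $u^{j+1}$ in $g\bar g$ is $\alpha$ for $j\geq3$, and $\alpha+\alpha^2$ for $j=1$. So an odd $j$ forces $j=1$ and $\alpha=1$. We conclude that $g\in A$ if $g\equiv1\pmod{u^2}$, and $g\in tA$ otherwise. In particular, there are at most two components.

Let $v$ generate the block. By (2.5), $q_{\mu+1}(v)\ne0$, and $q_{\mu-1}(uv)\neq0$ if $\mu\ge3$. For the reflection $\rho_{\mu+1,v}$, the map $\kappa$ has rank $\mu$, so its image is $uP$. For $\rho_{\mu-1,uv}$, the map $\kappa$ is surjective. In both cases $\iota\kappa$ has image $uRv$.

Thus, for $\mu\ge3$, both reflections lie in $tA$. For $\mu=1$, the group of the block is trivial and $\rho_{2,v}=1$. In either case the image of the block's component group in $H/H^0$ is generated by $\rho_{\mu+1}$, and
$$\rho_{\mu+1}=\rho_{\mu-1}.\tag{6.1}$$

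By Steps 2–4, $H/H^0$ is an elementary abelian 2-group generated by the $\rho_m$. For odd $\mu$, a block $\Gamma_i$ of size $\mu$ occurs exactly when $q_\mu\ne0$. Repeated use of (6.1) shows that the $\rho_m$ with $m\in M$ already generate.

*Step 5: these generators are independent.* Let $m=2h+2\in M$. The quadratic form $\langle x,s^hx\rangle$ on $V$ has polar form $\langle x,s^h\bar uy\rangle$, whose radical is $K_{m-1}$. On this radical it equals $q_{m-1}=0$. It therefore defines a nondegenerate quadratic form on $V/K_{m-1}$, which $H$ preserves. Its Dickson invariant gives a homomorphism
$$\Delta_m:H/H^0\to\mathbb Z/2 .$$

If $m'<m$, the image of $\rho_{m',w}-1$ lies in $K_{m-1}$, so $\Delta_m(\rho_{m'})=0$.

If $q_m(w)\ne0$, then $w\notin K_{m-1}$. So $\iota$ is injective, $\kappa$ is surjective, and $\rho_{m,w}-1$ has image $Rw$. The image of $Rw$ in $V/K_{m-1}$ is a line, so $\Delta_m(\rho_m)=1$.

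The matrix $(\Delta_m(\rho_{m'}))_{m,m'\in M}$ is thus triangular with ones on the diagonal. This proves $H/H^0\cong(\mathbb Z/2)^{|M|}$.

Every component contains a product of reflections defined over $F$. It is therefore an $F$-translate of the identity component, and is unirational by Theorem 2.4. For infinite $F$, it follows that $G_J$ is dense in $\mathbf H_J$. Since $\mathbf H_J$ is smooth, and hence reduced, its defining equations generate the ideal of $G_J$. ∎

## 7. Other involutions

Consider $G^*JG=J$ in a finite-dimensional central simple algebra $\mathcal A$ with involution $*$. This includes conjugate transposition and quaternion matrices. Let $F$ be the field of central elements fixed by $*$.

If $*$ acts nontrivially on the center, there is a central $z$ with $z+z^*=1$, in every characteristic. The variant $(1+\tau zX)(1-\tau z^*X)^{-1}$ of (2.1) is then a curve of solutions with velocity $X$ whenever $X^*J+JX=0$. So no correction term arises.

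If $*$ is trivial on the center, pass to a separable closure $F_s$. There $\mathcal A$ becomes a matrix algebra, with $X^*=\Phi^{-1}X^T\Phi$ for some invertible $\Phi$. The equation becomes $G^T(\Phi J)G=\Phi J$.

**Corollary 7.1.** *Suppose that $*$ is trivial on the center and $F$ is infinite. Then the Zariski closure of $\{G\in\mathcal A^\times:G^*JG=J\}$ has the dimension $D$ given by Theorem 2.4 for $\Phi J$ over $F_s$.*

*Proof.* A group scheme of finite type over $F$ has a largest smooth closed subgroup. This subgroup contains all $F$-points, and its formation commutes with separable field extension [2, Lemma C.4.1]. For our equation it becomes $\mathbf H_{\Phi J}$ over $F_s$, because that group is smooth and contains all $F_s$-points.

Its identity component is thus unirational over $F_s$. A group scheme of finite type that is unirational over a separable extension is unirational over the base field, by Rosengarten [13, Theorem 1.6]. Since $F$ is infinite, the $F$-points of the identity component are dense in it. ∎
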